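\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\def\er{Erd\H{o}s--R\'{e}nyi }
\newcommand{\lpa}{\textsc{Max-LPA}}
\newcommand{\rlpa}{\textsc{Rand-LPA}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\eps}{\epsilon}

\title{On the Number of Rounds of Label Propagation below Degree $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper proves lower bounds on the running time of \lpa, the label propagation algorithm that breaks ties toward the larger label. Kothapalli, Pemmaraju and Sardeshmukh showed that it unifies an $n$-node \er cluster in two rounds when the average degree $d$ is at least $n^{3/4+\eps}$. We show that no constant number of rounds suffices for all $d\ge n^{1/2-\eps}$.

Our main result determines the size of the largest community, round by round and up to a factor $1+o(1)$, for degrees between $n^{2/5}$ and $n^{1/2}$ that satisfy an explicit separation condition. If $d=n^\alpha$ with $\alpha\in(2/5,1/2)$ irrational, these sizes are governed by the Engel expansion of $1/\alpha-2$, and they stay below $n/d$ for any fixed number of rounds. For all $\alpha$ in this interval outside a set of measure $o(1)$, they stay below $n/d$ for $\Omega(\log\log n)$ rounds. At suitably chosen degrees they do so for $\Omega((\log n/\log\log n)^{1/3})$ rounds. For the variant that breaks ties at random after the first round, we prove an $\Omega(\log\log n)$ lower bound for every fixed $\alpha\in(1/3,1/2)$.
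\end{abstract}

\section{Introduction}
A \textit{label propagation algorithm} looks for communities in a network by repeated local voting~\cite{rak}. The nodes start with distinct labels. In each round every node adopts a most frequent label in its neighborhood, and the nodes that share a label form a \textit{community}. Much of the appeal of these algorithms lies in their speed, since in experiments a handful of rounds is usually enough.

Kothapalli, Pemmaraju and Sardeshmukh~\cite{kps} gave a rigorous explanation of this speed for the version called \lpa. Consider an $n$-node graph made of \er clusters $G(n_i,p_i)$, with edge probability $p'$ between clusters. They showed that \lpa\ recovers the clusters in two rounds if $n_ip_i^2>8np'$ and $n_ip_i^4>C\log n$. For a single cluster, this asks for average degree slightly above $n^{3/4}$. Kiwi, Lichev, Mitsche and Pra\l{}at~\cite{klmp} showed that five rounds suffice at lower degrees, and they expect their method to reach degree $n^{1/2+\eps}$. For majority dynamics with two labels, a constant number of rounds suffices at every polynomial degree~\cite{gs}. One might therefore hope to carry the theorem of~\cite{kps} to much sparser clusters just by allowing a larger constant number of rounds.

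We show that such an extension cannot pass the exponent $1/2$. Just below degree $\sqrt n$, the first round leaves many more labels than a node has neighbors. Each later election is then a tie among labels with only a few votes. Breaking these ties thins out the labels, but by less and less, and the exponent of the number of labels follows the map $x\mapsto\lceil 1/x\rceil x-1$. This map generates the classical Engel expansion, and it never reaches zero from an irrational starting point.

\subsection{Preliminaries}
Let $G=G(n,p)$ have node set $V=[n]$, and let $d=np$. We always have $n^{1/3}\le d<n^{1/2}$ and $n$ large. We write $N(v)$ for the neighborhood of $v$ and $N'(v)=N(v)\cup\{v\}$. Logarithms are natural, and ``w.h.p.'' means with probability $1-o(1/n)$.

\lpa\ uses only the order of its random initial labels, and this order is independent of $G$. We therefore replace labels by their ranks: \textit{node $j$ starts with label $j$, and ties go to the smallest label.} Let $\ell_t(v)$ be the label of $v$ after round $t$, and let $C_t(j)=\{v:\ell_t(v)=j\}$. In round $t+1$, node $v$ receives a \textit{vote} for $\ell_t(w)$ from each $w\in N'(v)$, and it adopts the smallest of the labels with the most votes.

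We use \rlpa\ for the variant studied in~\cite{klmp}. It has the same first round, but later ties are broken uniformly and independently at random.

Throughout the paper,
\[
\lambda=\log n,\qquad L=\lambda^3,\qquad k_1=\lceil L/p\rceil,\qquad Z_0=[k_1].
\]
For $S\subseteq V$ and $r\ge1$, put
\[
\Gamma_r(S)=\{w\notin S:|N(w)\cap S|\ge r\},\qquad
\Gamma_r^+(S)=\Gamma_r(S)\cup(\Gamma_1(S)\cap Z_0).
\]

We use the following forms of the Bernstein and Chernoff bounds. If $X$ is a sum of independent indicators, $0<\eta\le1$ and $z>0$, then
\begin{align}
E[X]\le\mu&\ \Longrightarrow\ \Pr[X\ge(1+\eta)\mu+2z/\eta]\le e^{-z},\label{eq:up}\\
E[X]\ge\mu&\ \Longrightarrow\ \Pr[X\le(1-\eta)\mu]\le e^{-\eta^2\mu/2}.\label{eq:low}
\end{align}
We also use Finner's inequality~\cite{finner}. If the $f_i\ge0$ are functions of independent random variables, and each variable is an argument of at most two of them, then $E[\prod f_i]\le\prod E[f_i^2]^{1/2}$. For a sum $X=\sum X_i$ of indicators with this kind of dependence, taking $f_i=2^{X_i}$ gives $E[2^X]\le e^{3E[X]/2}$. Hence
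\begin{equation}\label{eq:finner}
E[X]\le\mu\ \Longrightarrow\ \Pr[X\ge3\mu]\le e^{-\mu/2}.
\end{equation}

\subsection{Results}
\begin{itemize}
\item As a warm-up (Section~\ref{sec:rand}), we consider \rlpa\ with $d=n^\alpha$ for any fixed $\alpha\in(1/3,1/2)$. W.h.p.\ all communities have size at most $d\,n^{o(1)}$ for $\Omega(\log\log n)$ rounds (Theorem~\ref{thm:rand}).

\item In our main result (Section~\ref{sec:max}), we give an explicit recursion for the size of the largest community of \lpa. If $d$ is \textit{$T$-separated} (Definition~\ref{def:sep}), then w.h.p.\ the recursion is accurate to a factor $1+o(1)$ for $T$ rounds, and all communities stay smaller than $n/d$ during these rounds (Theorem~\ref{thm:main}). Here $T$ may grow with $n$.

\item In Section~\ref{sec:deg} we find separated degrees $d=n^\alpha$ with $\alpha\in(2/5,1/2)$. For fixed irrational $\alpha$, any constant $T$ works (Theorem~\ref{thm:engel}). For fixed $\delta>0$ and all $\alpha$ outside a set of measure $o(1)$, we can take $T=\lfloor(1-\delta)\log\log n\rfloor$ (Theorem~\ref{thm:typ}). In every subinterval there are exponents $\alpha(n)$ with $T$ of order $(\log n/\log\log n)^{1/3}$ (Theorem~\ref{thm:slow}).
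\end{itemize}

The graph $G(n,p)$ is the one-cluster case of the model in~\cite{kps}, and when $p'=0$ each cluster of that model evolves on its own. So the density assumption of~\cite{kps} cannot be weakened to $n_ip_i\ge n_i^{1/2-\eps}$, even if the clusters are completely separated and $(\log n)^{0.33}$ rounds are allowed. Our results bound the time from below. They do not decide whether a single community eventually forms.

\subsection{Related Work}
Kiwi et al.~\cite{klmp} proved that \rlpa\ reaches consensus in five rounds when $n^{5/8+\eps}\le d\ll n$. They note that the same holds for \lpa\ when $n^{2/3}\ll d\ll n$, and they pose passing $n^{1/2}$ as an open problem. Our results show that for both algorithms a solution must allow an unbounded number of rounds.

The closest negative result is due to Knierim, Lengler, Pfister, Schaller and Steger~\cite{klpss}. They disproved a conjecture of~\cite{kps} by showing that \lpa\ stops without consensus even at degree $n^{\eps}$, for some small $\eps>0$. Their simulations suggest that consensus sets in near degree $n^{1/5}$, well below the range studied here. We know of no earlier unbounded lower bound for either algorithm in our range.

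Goel and Sah~\cite{gs} proved that majority dynamics, started from two uniformly random labels, reaches consensus in $O(1/\eps)$ rounds when $d\ge n^\eps$. They track a bounded number of opinion histories, whereas here there are polynomially many labels.

Several of our ingredients come from earlier work. Following the best few labels goes back to~\cite{kps}, and exposing their neighborhoods in stages is the method of~\cite{klmp}. The estimate $n(p|S|)^r/r!$ for $|\Gamma_r(S)|$ is familiar from bootstrap percolation~\cite{jltv}. For Engel expansions, including the fact that the $t$-th digit of a typical number is $e^{t+o(t)}$, see Erd\H{o}s, R\'enyi and Sz\"usz~\cite{ers}. The proof of Theorem~\ref{thm:typ} adapts that theory to a perturbed map.

The main difficulty is that all rounds use the same graph. We handle it with two encoding arguments (Lemmas~\ref{lem:node} and~\ref{lem:advice}). Each shows that a short guess lets us simulate the algorithm without looking at the edges that we need next.

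\section{Analysis of \rlpa\ on \er Graphs}\label{sec:rand}
We start with four lemmas that apply to both algorithms. For \rlpa\ we draw in advance an independent random order on the labels for each node and each round after the first, and we break ties by these orders.

\begin{lemma}\label{lem:exp}
Let $\eta_0=\eta_0(n)\in(0,1]$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every node $v$ has between $1$ and $2L$ neighbors in $Z_0$. Also $|N'(v)|\le d+d^{2/3}$, and $N(v)$ spans at most $2d^2p+6\lambda$ edges.
\end{enumerate}
For all $S'\subseteq S\subseteq V$, all $1\le r\le n$ and $\eta\in\{1,\eta_0\}$, with $y=p|S|$:
\begin{enumerate}
\item[(b)] $|\Gamma_r(S)|\le(1+\eta)\,ny^r/r!+10\lambda|S|/\eta$;
\item[(c)] $|\Gamma_r(S)\cap\Gamma_1(S')|\le2np|S'|\,y^{r-1}/(r-1)!+10\lambda|S|$;
\item[(d)] $\Gamma_r^+(S)$ spans at most $p|\Gamma_r^+(S)|^2+10\lambda|S|$ edges.
\end{enumerate}
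\end{lemma}
\begin{proof}
Part (a) follows from (\ref{eq:up}) and (\ref{eq:low}). For its last claim, first expose the edges at $v$.

Fix $S'$, $S\neq\emptyset$ and $r$. The sets in (b) and (c) contain the nodes outside $S$ independently, with probabilities at most $y^r/r!$ and $p|S'|y^{r-1}/(r-1)!$. The set $\Gamma_r^+(S)$ is disjoint from $S$ and is determined by the pairs meeting $S$. Given those pairs, the number of edges it spans is binomial. In each case apply (\ref{eq:up}) with $z=5\lambda|S|$. The total failure probability is at most $\sum_{s\ge1}4n(2n)^sn^{-5s}=O(n^{-3})$.\qed
\end{proof}

By (a), only the labels $1,\dots,k_1$ survive the first round, and $|\Gamma_1(S)\cap Z_0|\le2L|S|$ for every $S$.

\begin{lemma}\label{lem:convex}
Let $\sigma_1,\dots,\sigma_k$ be nonnegative integers with average at least $\sigma\ge m\ge 1$, and suppose that $p\sigma_j\le y\le1$ for all $j$. Then
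\[
\sum_{j\le k}\Pr[\Bin(\sigma_j,p)\ge m]\ge(1-y)\,k\,\frac{(p(\sigma-m))^m}{m!}.
\]
\end{lemma}
\begin{proof}
The $j$-th term is at least $\binom{\sigma_j}{m}p^m(1-p)^{\sigma_j}$, which is at least $(1-y)(p\max\{\sigma_j-m,0\})^m/m!$. This function of $\sigma_j$ is convex and nondecreasing, so Jensen's inequality applies.\qed
\end{proof}

We want to treat the neighbors of a node $u$ as a random sample of the current labeling, although $u$ has helped to produce that labeling.

\begin{definition}
Let $u\notin Z_0$ and $\tau\ge1$. A node $w\ne u$ is \textit{sensitive to $u$} in round $\tau+1$ if the label it would choose from the votes of $N'(w)\setminus\{u\}$ changes when one extra vote for $\ell_\tau(u)$ is added. The set $Q_t(u)$ consists of $u$ and all nodes sensitive to $u$ in one of the rounds $2,\dots,t$.
\end{definition}

A sensitive node need not be adjacent to $u$.

\begin{lemma}\label{lem:node}
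W.h.p.\ the following holds for all $u\notin Z_0$, all $t\le\lambda$ and all $k,m\le n$. If
\[
\mu:=\sum_{j\le k}\Pr[\Bin(\sigma_j,p)\ge m]\ge10\lambda^2,\qquad\text{where }\sigma_j=|C_t(j)\setminus Q_t(u)|,
\]
then at least $\mu/2$ labels $j\le k$ satisfy $|N(u)\cap C_t(j)|\ge m$.
\end{lemma}
\begin{proof}
Condition on the tie-breaking orders. Fix $u,t,k,m$ and a guess $(\xi_1,\dots,\xi_{t-1})\in[n]^{t-1}$ for the labels of $u$.

Expose $G-u$ and simulate $t$ rounds on $V\setminus\{u\}$ as follows. In round 1, ignore $u$. In round $\tau+1$, find the nodes $w$ whose choice would be changed by an extra vote for $\xi_\tau$. For these nodes only, query the pair $uw$, and give $w$ the extra vote if it is an edge.

Given everything the simulation has seen, the unqueried pairs at $u$ are independent edges with probability $p$. Remove the queried nodes from the simulated communities and define $\mu$ from the remaining sets. These sets are disjoint, so the numbers of neighbors of $u$ in them are independent binomials. By (\ref{eq:low}), the probability that $\mu\ge10\lambda^2$ while fewer than $\mu/2$ of the first $k$ sets contain $m$ neighbors of $u$ is at most $e^{-5\lambda^2/4}$. There are at most $n^{\lambda+4}=e^{\lambda^2+4\lambda}$ choices of the parameters and the guess. So w.h.p.\ this happens for none of them.

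W.h.p.\ every node has a neighbor in $Z_0$, and then the initial label of $u$ has no effect in round 1. For the correct guess $\xi_\tau=\ell_\tau(u)$, the simulation therefore reproduces the true labels, and the queried nodes are exactly those of $Q_t(u)\setminus\{u\}$.\qed
\end{proof}

We say that a round has \textit{quorum} $m$ if every node outside $Z_0$ receives at least $m$ votes for some label.

\begin{lemma}\label{lem:quorum}
Suppose that round $t+1$ has quorum $m\ge2$, where $t\ge1$, and let $S=C_t(j)$. Then $C_{t+1}(j)\subseteq S\cup\Gamma_m^+(S)$. If $u\in S\setminus Z_0$, then every node sensitive to $u$ in this round lies in $Z_0\cup S\cup\Gamma_{m-1}(S)$.
\end{lemma}
\begin{proof}
A node outside $S$ that adopts $j$ has a neighbor in $S$. If it is also outside $Z_0$, it has at least $m$ such neighbors.

An extra vote for $j$ can change the choice of $w$ only by making $j$ win. The votes of $N'(w)\setminus\{u\}$ together with the extra vote include all true votes at $w$. So if $w\notin Z_0$, then $j$ needs at least $m$ of them to win, and at least $m-1$ of these come from $N'(w)$.\qed
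\end{proof}

\begin{theorem}\label{thm:rand}
Fix $\alpha\in(1/3,1/2)$ and $\delta\in(0,1)$. Let $d=n^\alpha$ and $m=\lceil\alpha/(1-2\alpha)\rceil$. W.h.p., after each of the first $T=\lfloor(1-\delta)\log\log n/\log(m+1)\rfloor$ rounds of \rlpa, every community has at most $d\,n^{o(1)}$ nodes.
\end{theorem}
\begin{proof}
Put $y=d^2/n$. Then $m\ge2$, $dy^m\le1$ and $dy^{m-1}=n^{\Omega(1)}$. Define $R_1=2$ and $R_{t+1}=(LR_t)^{m+1}$. Since $\log(L^2R_{t+1})\le(m+1)\log(L^2R_t)$, we have $\log R_T=O(\lambda^{1-\delta}\log\lambda)$, so $R_T=n^{o(1)}$.

We show by induction on $t\le T$ that the communities after round $t$ have size at most $R_td$, and that rounds $2,\dots,t$ have quorum $m$. For $t=1$ this follows from Lemma~\ref{lem:exp}(a). Suppose that it holds up to time $t<T$, and write $R=R_t$.

For $u\notin Z_0$, Lemmas~\ref{lem:quorum} and~\ref{lem:exp}(b) give
\[
|Q_t(u)|\le1+k_1+t\left(11\lambda Rd+2n(Ry)^{m-1}\right)=o(n).
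\]
So the sets $C_t(j)\setminus Q_t(u)$ with $j\le k_1$ have average size at least $d/(3L)$. Since $Ry=o(1)$ and $k_1y\ge Ld$, Lemma~\ref{lem:convex} shows that the sum $\mu$ in Lemma~\ref{lem:node} is $\Omega(dy^{m-1}/L^{m-1})$. Hence at least
\[
K:=dy^{m-1}/L^m=n^{\Omega(1)}
\]
labels receive $m$ or more votes at $u$. In particular, round $t+1$ has quorum $m$.

Let $S=C_t(j)$. A node of $C_{t+1}(j)$ outside $S\cup Z_0\cup\Gamma_{m+1}(S)$ lies in $\Gamma_m(S)$, and at this node $j$ has won a tie among at least $K$ labels. Given $G$ and the earlier rounds, the ties are broken independently. By (\ref{eq:up}), with probability at least $1-n^{-3}$ there are at most $2|\Gamma_m(S)|/K+6\lambda$ such nodes. We take a union bound over $j$ and $t$.

Since $ny=d^2$ and $dy^m\le1$, Lemma~\ref{lem:exp}(b) gives
\[
|\Gamma_m(S)|/K\le2(LR)^md+10\lambda Rd,\qquad
|\Gamma_{m+1}(S)|\le2R^{m+1}d+10\lambda Rd.
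\]
At most $(1+2L)Rd$ nodes of $C_{t+1}(j)$ lie in $S\cup Z_0$. Altogether $|C_{t+1}(j)|=O(L^mR^{m+1}d)$, which is at most $R_{t+1}d$.\qed
\end{proof}

\section{Analysis of \lpa\ on \er Graphs}\label{sec:max}
Under \lpa\ the best labels win all of their ties, so their communities grow quickly. To show that the algorithm is still slow, we have to follow this growth precisely.

\subsection{Separated degrees}
Suppose that the leading communities have size $y/p$ with $y<1$, and that there are about $d/y$ labels. A given label receives $m$ votes at a given node with probability about $y^m/m!$. If $dy^m/m!$ is much smaller than $1$ and much larger than $y$, then a typical node sees many labels with $m$ votes and none with more. One of the best labels should then collect about $ny^m/m!$ nodes. This suggests the recursion
\begin{equation}\label{eq:rec}
y_1=\frac{d^2}{n},\qquad
m_t=\min\Big\{m\ge1:\frac{d\,y_t^m}{m!}<1\Big\},\qquad
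y_{t+1}=\frac{d\,y_t^{m_t}}{m_t!}.
\end{equation}
Put $s_t=y_t/p$ and $a_t=y_{t+1}/y_t$. Then $s_1=d$ and $s_{t+1}=ny_t^{m_t}/m_t!$. By construction $y_t<1$, so $s_t<n/d$ for every $t$.

\begin{definition}\label{def:sep}
Let $T\ge1$ and $g=\lambda^{20T}$. The degree $d$ is \textit{$T$-separated} if $m_1\ge3$, $a_t\ge g$ for $1\le t\le T$, and $y_{T+1}\le1/g$.
\end{definition}

For the rest of this section $d$ is $T$-separated, and all implied constants are absolute. Since $m_1\ge3$, we have $dy_1^2\ge2$. Since the $y_t$ increase and are at most $1/g$, it follows that
\begin{equation}\label{eq:basic}
d\ge n^{2/5},\quad g\,a_1\cdots a_T\le\sqrt d,\quad T\le\lambda,\quad 3\le m_1\le\dots\le m_T\le\lambda.
\end{equation}
Define
\[
k_t=\lceil Ln/s_t\rceil,\qquad \eps_t=\lambda^{4t}g^{-1/2}.
\]
This agrees with the earlier definition of $k_1$. For $t\le T$,
\begin{equation}\label{eq:k}
Ln/a_t\le k_{t+1}s_t\le2Ln/g,\qquad \lambda^4d^{-1/4}\le\lambda^4g^{-1/2}\le\eps_t\le\lambda^{-6}.
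\end{equation}
Note that any quantity that is $O(L\eps_t)$ is at most $\eps_{t+1}$. If $\sigma_1,\dots,\sigma_k\le2s_t$ have average at least $(1-2\eps_t)s_t$, then Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:sum}
\sum_{j\le k}\Pr[\Bin(\sigma_j,p)\ge m_t]\ge(1-2y_t)(1-3\eps_t)^{m_t}\frac{ks_{t+1}}n\ge(1-4\lambda\eps_t)\frac{ks_{t+1}}n.
\end{equation}

\subsection{Analysis}
For $t\ge1$ let
\[
Z_t=Z_{t-1}\cup\{v:\ell_t(v)\le k_{t+1}\}.
\]
These are the nodes whose edges we will expose. Let $I_t(j)$ be the set of nodes of $C_t(j)$ that lie in $Z_0$ or have at least two neighbors in $C_t(j)$. We call the labeling $\ell_t$ \textit{regular} if:
\begin{enumerate}
\item[(H1)] $|C_t(j)|\le(1+\eps_t)s_t$ for every $j$;
\item[(H2)] $|I_t(j)|\le\eps_ts_t$ for every $j$;
\item[(H3)] at most $\eps_tn$ nodes $v$ have $\ell_t(v)>k_t$;
\item[(H4)] for $k_{T+1}\le k\le k_{t+1}$, at least $(1-\eps_t)ks_t$ nodes $v\notin Z_{t-1}$ have $\ell_t(v)\le k$.
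\end{enumerate}

Consider a node $w\notin Z_t$ in round $t+1$. Call its own vote and the votes of its neighbors in $Z_{t-1}$ \textit{old}, and its other votes \textit{new}. For $k\le k_{t+1}$ define
\begin{align*}
B_t&=\{w\notin Z_t:\text{some label has more than $m_t$ old votes}\},\\
Y_t&=\{w\notin Z_t:\text{some label has more than $m_t$ votes, not all old}\},\\
W_t(k)&=\{w\notin Z_t\cup B_t:\text{some label $j\le k$ has at least $m_t$ new votes}\}.
\end{align*}
We call round $t+1$ \textit{regular} if:
\begin{enumerate}
\item[(R1)] every node outside $Z_0$ receives at least $m_t$ votes for some label $j\le k_{t+1}$;
\item[(R2)] $|Y_t|\le6ny_{t+1}$.
\end{enumerate}
Let $\mathcal H_t$ be the statement that $\ell_1,\dots,\ell_t$ and rounds $2,\dots,t$ are regular. We will prove $\mathcal H_T$ by induction.

\begin{lemma}\label{lem:base}
W.h.p.\ $\ell_1$ is regular.
\end{lemma}
\begin{proof}
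We have $C_1(j)\subseteq N'(j)$, so Lemma~\ref{lem:exp}(a) gives (H1) and (H3). A node of $I_1(j)$ other than $j$ lies in $Z_0$ or is an endpoint of an edge inside $N(j)$. Thus $|I_1(j)|\le1+2L+4y_1d+12\lambda\le\eps_1d$.

The count in (H4) has distribution $\Bin(n-k_1,1-(1-p)^k)$. Since $kp\le2L/g$, its mean is at least $(1-3L/g)kd$. Apply (\ref{eq:low}) with $\eta=g^{-1/2}$ and take a union bound over $k$, using $d/g\ge\sqrt d$.\qed
\end{proof}

The \textit{view} at time $t$ consists of $\ell_1,\dots,\ell_t$ and the status of all pairs meeting $Z_{t-1}$. It determines $Z_t$ and $B_t$. Let $\hE$ denote expectation when the view is held fixed and the pairs inside $V\setminus Z_{t-1}$ are sampled afresh with probability $p$. This is not the true conditional distribution, because the labels depend on those pairs. The next lemma allows us to use it nevertheless.

\begin{lemma}\label{lem:advice}
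W.h.p.\ the following hold for every $t<T$ such that rounds $2,\dots,t$ are regular.
\begin{enumerate}
\item[(a)] If $\hE|Y_t|\le2ny_{t+1}$, then $|Y_t|\le6ny_{t+1}$.
\item[(b)] If $k\le k_{t+1}$ and $\hE|W_t(k)|\ge2gny_{t+1}$, then $|W_t(k)|\ge(1-g^{-1/2})\hE|W_t(k)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$. An \textit{advice string} lists, for each $1\le\tau<t$, at most $6ny_{\tau+1}$ nodes and a label for each of them. The number of advice strings is at most
\[
\prod_{\tau<t}(n^2+1)^{6ny_{\tau+1}}\le\exp(20\lambda ny_t).
\]

Given an advice string, a decoder builds a view as follows. It queries the pairs meeting $Z_0$ and sets $\ell_1(v)=\min(N'(v)\cap Z_0)$, or $\ell_1(v)=v$ if this set is empty. For $\tau=1,\dots,t-1$, it computes $Z_\tau$ from its own labels and queries the pairs meeting $Z_\tau$. It then defines $\ell_{\tau+1}$ by three rules:
\begin{itemize}
\item a node on the $\tau$-th list gets its listed label;
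\item an unlisted node of $Z_\tau$ follows \lpa, since all of its edges are known;
\item any other node $w$ follows \lpa\ using only the votes from $w$ and from $N(w)\cap Z_\tau$.
\end{itemize}

The decoder queries exactly the pairs meeting its set $Z_{t-1}$. So for a fixed advice string, given the answers, the other pairs really are independent edges with probability $p$. Define $Y_t$ and $W_t(k)$ from the decoder's view and the graph $G$.

The event $w\in Y_t$ depends only on pairs containing $w$, so (\ref{eq:finner}) applies to $|Y_t|$. For $w\notin Z_t$, the event $w\in W_t(k)$ depends only on pairs between $w$ and $Z_t\setminus Z_{t-1}$. These events are independent, so (\ref{eq:low}) applies to $|W_t(k)|$. Hence (a), and (b) for each $k$, fail with probability at most $\exp(-ny_{t+1})$. Since $y_{t+1}\ge gy_t$ and $ny_{t+1}\ge d^2$,
\[
\sum_{t<T}(n+1)\exp(20\lambda ny_t-ny_{t+1})=o(1/n).
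\]
Thus w.h.p.\ (a) and (b) hold for the view built from every advice string.

It remains to find an advice string that yields the true view. List each true set $Y_\tau$ with its true labels $\ell_{\tau+1}$, which (R2) permits. The decoder finds $\ell_1$ correctly by Lemma~\ref{lem:exp}(a). Suppose that it has found $\ell_1,\dots,\ell_\tau$. It then labels $Z_\tau\cup Y_\tau$ correctly in the next round.

Let $w\notin Z_\tau\cup Y_\tau$, and let $j$ be its true new label. If a neighbor outside $Z_\tau$ voted for $j$, then $j>k_{\tau+1}$. By (R1), $j$ would need more than $m_\tau$ votes to win, and one of them is new. This would put $w$ in $Y_\tau$. So the decoder counts every vote for $j$. It overcounts no other label, and therefore it chooses $j$.\qed
\end{proof}

From now on we assume the conclusions of Lemmas~\ref{lem:exp} (with $\eta_0=g^{-1/2}$), \ref{lem:node}, \ref{lem:base} and~\ref{lem:advice}. The rest of the induction is deterministic. In the next three lemmas $t<T$, and we write $m=m_t$ and $\eps=\eps_t$. Note that $(1+\eps)^m\le1+2\lambda\eps\le2$.

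\begin{lemma}\label{lem:R1}
$\mathcal H_t$ implies (R1) for round $t+1$.
\end{lemma}
\begin{proof}
Let $u\notin Z_0$. For $\tau<t$, round $\tau+1$ has quorum $m_\tau$. Also $s_\tau\le1/p$ and $ny_\tau^{m_\tau-1}/(m_\tau-1)!=m_\tau a_\tau/p$. By Lemma~\ref{lem:quorum}, Lemma~\ref{lem:exp}(b) and (H1),
\[
|Q_t(u)|\le1+k_1+\sum_{\tau<t}\Big(21\lambda s_\tau+\frac{4m_\tau a_\tau}p\Big)
\le\frac1p\Big(L+2+25\lambda\sum_{\tau<t}a_\tau\Big).
\]
By (\ref{eq:basic}), $a_t$ and each product $a_\tau a_t$ are at most $\sqrt d$. Hence $a_t|Q_t(u)|\le2Ln/\sqrt d$, and (\ref{eq:k}) gives $|Q_t(u)|\le\eps k_{t+1}s_t$.

By (H4), the sets $C_t(j)\setminus Q_t(u)$ with $j\le k_{t+1}$ therefore have average size at least $(1-2\eps)s_t$. By (\ref{eq:sum}), the sum $\mu$ in Lemma~\ref{lem:node} is at least $L/2\ge10\lambda^2$. That lemma provides the required label.\qed
\end{proof}

\begin{lemma}\label{lem:H12}
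$\mathcal H_t$ implies (H1) and (H2) for $\ell_{t+1}$.
\end{lemma}
\begin{proof}
Let $S=C_t(j)$. By Lemmas~\ref{lem:R1} and~\ref{lem:quorum}, $C_{t+1}(j)\subseteq S\cup\Gamma_m^+(S)$. We apply Lemma~\ref{lem:exp}(b) with $\eta=g^{-1/2}$ and use $s_t\le s_{t+1}/g$:
\begin{align*}
|S|+|\Gamma_m^+(S)|&\le(1+g^{-1/2})(1+\eps)^ms_{t+1}+2s_t(1+2L+10\lambda g^{1/2})\\
&\le(1+O(\lambda\eps))s_{t+1}.
\end{align*}
This proves (H1).

Let $S'=S\cap C_{t+1}(j)$. A node of $S'\setminus Z_0$ received at least $m\ge3$ votes for $j$, so it has two neighbors in $S$. Thus $S'\subseteq I_t(j)$ and $|S'|\le\eps s_t$. Every node of $I_{t+1}(j)$ is of one of three kinds.
\begin{itemize}
\item It lies in $S\cup(\Gamma_1(S)\cap Z_0)$. There are $O(Ls_t)$ such nodes.
\item It lies in $\Gamma_m(S)$ and has a neighbor in $S'$. By Lemma~\ref{lem:exp}(c), there are at most $4m\eps s_{t+1}+20\lambda s_t$ such nodes.
\item It is an endpoint of an edge inside $\Gamma_m^+(S)$. By Lemma~\ref{lem:exp}(d), there are at most $8y_{t+1}s_{t+1}+40\lambda s_t$ such nodes.
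\end{itemize}
The total is $O(\lambda\eps)s_{t+1}$, which proves (H2).\qed
\end{proof}

\begin{lemma}\label{lem:H34}
$\mathcal H_t$ implies (R2) for round $t+1$, and (H3) and (H4) for $\ell_{t+1}$.
\end{lemma}
\begin{proof}
Put $S_j=C_t(j)\cap Z_{t-1}$ and $b_j=p|C_t(j)\setminus Z_{t-1}|\le2y_t$. Since $\sum_jp|C_t(j)|=d$ and $m\ge3$, (H1) gives
\begin{equation}\label{eq:next}
\sum_j\frac{2n(p|C_t(j)|)^{m+1}}{(m+1)!}\le\frac{4nd\,y_t^m}{(m+1)!}\le ny_{t+1}.
\end{equation}

\smallskip\noindent\textit{Proof of (R2).}
Let $w\notin Z_t$. Under fresh sampling, its own label gets a new vote with probability at most $2y_t$. Any other label $j$ has $r=|N(w)\cap S_j|$ old votes, and it needs at least $m+1-\min\{r,m\}$ new votes to put $w$ in $Y_t$. The probability of $h$ or more new votes for $j$ is at most $b_j^h/h!$. By Lemma~\ref{lem:exp}(b), the binomial theorem and (\ref{eq:next}),
\begin{align*}
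\hE|Y_t|&\le2ny_t+\sum_j\bigg(\frac{nb_j^{m+1}}{(m+1)!}+\sum_{r=1}^m|\Gamma_r(S_j)|\frac{b_j^{m+1-r}}{(m+1-r)!}\bigg)\\
&\le2ny_t+\sum_j\bigg(\frac{2n(p|S_j|+b_j)^{m+1}}{(m+1)!}+10\lambda|S_j|(e^{b_j}-1)\bigg)\\
&\le ny_{t+1}+42\lambda ny_t\le2ny_{t+1}.
\end{align*}
Lemma~\ref{lem:advice}(a) now gives (R2).

\smallskip\noindent\textit{Proof of (H3).}
By (H1) and (\ref{eq:k}),
\[
|Z_t|\le k_1+\sum_{\tau\le t}2k_{\tau+1}s_\tau\le5\lambda^4n/g.
\]
Suppose that $w\in B_t$ because of label $j$. If $j\ne\ell_t(w)$, then $w\in\Gamma_{m+1}(S_j)$. By Lemma~\ref{lem:exp}(b) and (\ref{eq:next}), this accounts for at most $ny_{t+1}+10\lambda|Z_{t-1}|$ nodes. If $j=\ell_t(w)$, then $w\in I_t(j)$. By (H2) and (H3) for $\ell_t$, this accounts for at most $k_t\eps s_t+\eps n\le(2L+1)\eps n$ nodes. Hence
\begin{equation}\label{eq:bad}
|Z_t|+|B_t|+|Y_t|=O(L\eps)n.
\end{equation}
At a node outside these three sets, no label has more than $m$ votes. By (R1) such a node adopts a label that is at most $k_{t+1}$. This proves (H3).

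\smallskip\noindent\textit{Proof of (H4).}
Let $k_{T+1}\le k\le k_{t+2}$ and $q=(1-4\lambda\eps)ks_{t+1}/n$. By (\ref{eq:k}), $q\le2L/g$. By (H4) for $\ell_t$, inequality (\ref{eq:sum}) applies to the disjoint sets $C_t(j)\setminus Z_{t-1}$ with $j\le k$. So under fresh sampling, each node outside $Z_t\cup B_t$ lies in $W_t(k)$ with probability at least $1-e^{-q}\ge(1-L/g)q$. With (\ref{eq:bad}) this gives
\[
\hE|W_t(k)|\ge(1-O(L\eps))ks_{t+1}.
\]
Moreover,
\[
ks_{t+1}\ge Ln\,y_{t+1}/y_{T+1}\ge Lg\,ny_{t+1}.
\]
Thus Lemma~\ref{lem:advice}(b) applies, and $|Y_t|\le6ks_{t+1}/(Lg)$. It follows that $|W_t(k)\setminus Y_t|\ge(1-O(L\eps))ks_{t+1}$.

At a node of $W_t(k)\setminus Y_t$, some label $j\le k$ has $m$ votes and no label has more. Such a node lies outside $Z_t$ and adopts a label that is at most $k$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $T=T(n)\ge1$, and let $d=d(n)$ be $T$-separated. When \lpa\ runs on $G(n,d/n)$, w.h.p.\ the following hold for all $1\le t\le T$.
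\begin{enumerate}
\item[(i)] The largest community after round $t$ has between $(1-\lambda^{-6})s_t$ and $(1+\lambda^{-6})s_t$ nodes. In particular, it has fewer than $n/d$ nodes.
\item[(ii)] After round $t$, all but at most $\lambda^{-6}n$ nodes hold one of the best $\lceil\lambda^3n/s_t\rceil$ labels.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:base} gives $\mathcal H_1$, and Lemmas~\ref{lem:R1}--\ref{lem:H34} show that $\mathcal H_t$ implies $\mathcal H_{t+1}$ for $t<T$. The upper bound in (i) is (H1), and the lower bound follows from (H4) by averaging. The last claim in (i) holds because $s_t\le n/(dg)$. Part (ii) is (H3).\qed
\end{proof}

The theorem also bounds the convergence time in the sense of~\cite{kps}. \lpa\ always ends in a cycle of period one or two~\cite{ps}, while here the largest community grows strictly up to round $T$. So none of $\ell_1,\dots,\ell_{T-2}$ belongs to the final cycle.

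\section{Degrees at which \lpa\ is Slow}\label{sec:deg}
It remains to find separated degrees, which is a deterministic question. For $d=n^\alpha$ put $x=1/\alpha-2$, so that $y_1=d^{-x}$. Write $y_t=d^{-\kappa_t}$, and let
\[
c_m=\frac{\log m!}{\log d}=\frac{(2+x)\log m!}{\lambda},\qquad f_{t,m}=m\kappa_t-1+c_m.
\]
The quantity $f_{t,m}$ increases with $m$. Recursion (\ref{eq:rec}) becomes
\begin{equation}\label{eq:kappa}
\kappa_1=x,\qquad m_t=\min\{m:f_{t,m}>0\},\qquad \kappa_{t+1}=f_{t,m_t}.
\end{equation}
In particular, when $m_t\ge2$,
\begin{equation}\label{eq:window}
\frac{1-c_{m_t}}{m_t}<\kappa_t\le\frac{1-c_{m_t-1}}{m_t-1}.
\end{equation}
We have $m_1\ge3$ exactly when $x\le x^*$, where $x^*=1/2-o(1)$ is the zero of $f_{1,2}$. For such $x$ we have $\log d\ge2\lambda/5$. So $d$ is $T$-separated if $0<x\le x^*$ and
\begin{equation}\label{eq:gap}
\kappa_t-\kappa_{t+1}\ge\gamma\quad(1\le t\le T),\qquad\kappa_{T+1}\ge\gamma,\qquad\text{where }\gamma=\frac{50T\log\lambda}{\lambda}.
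\end{equation}

The \textit{Engel expansion} of an irrational $x\in(0,1)$ is defined by $x_1=x$, $q_t=\lceil1/x_t\rceil$ and $x_{t+1}=q_tx_t-1$. The remainders $x_t$ are irrational, positive and strictly decreasing. The digits $q_t$ are nondecreasing, and
\[
x=\frac1{q_1}+\frac1{q_1q_2}+\frac1{q_1q_2q_3}+\cdots.
\]

\begin{theorem}\label{thm:engel}
Fix an irrational $\alpha\in(2/5,1/2)$, and let $x_1,x_2,\dots$ be the Engel remainders of $1/\alpha-2$. For $d=n^\alpha$ and every fixed $t$, w.h.p.\ the largest community after round $t$ of \lpa\ has
\[
n^{1-\alpha-\alpha x_t+o(1)}
\]
nodes. In particular, w.h.p.\ \lpa\ has not reached consensus by round $t$.
\end{theorem}
\begin{proof}
We have $c_m\to0$ for each fixed $m$, and $(q_t-1)x_t<1<q_tx_t$. By induction on $t$, (\ref{eq:kappa}) gives $\kappa_t\to x_t$, and $m_t=q_t$ for large $n$. Hence (\ref{eq:gap}) holds for every fixed $T$ once $n$ is large. Apply Theorem~\ref{thm:main}, noting that $s_t=nd^{-1-\kappa_t}$.\qed
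\end{proof}

For example, let $\alpha=1/(2e-3)\approx0.41$. Then $x=\frac13+\frac1{3\cdot4}+\frac1{3\cdot4\cdot5}+\cdots$. Almost every node is won with three votes in round 2, with four votes in round 3, and so on.

When $T$ grows with $n$, the terms $c_m$ can no longer be ignored. The next lemma shows that the perturbed map keeps the structure that we need.

\begin{lemma}\label{lem:cyl}
Fix $n$ and integers $3\le q_1\le\dots\le q_t$ with $q_t!\le n^{1/5}$. The set of $x\in(0,x^*]$ with $(m_1,\dots,m_t)=(q_1,\dots,q_t)$ is a nonempty interval $(x^-,x^+]$. On it, $\kappa_1,\dots,\kappa_{t+1}$ are increasing affine functions of $x$, and $\kappa_{t+1}\to0$ as $x\downarrow x^-$. At $x^+$ we have $f_{t,q_t-1}=0$ and $\kappa_{t+1}=\kappa_t+\log q_t/\log d$.
\end{lemma}
\begin{proof}
We use induction on $t$. Let $J$ be the interval for $(q_1,\dots,q_{t-1})$, or $J=(0,x^*]$ if $t=1$. On $J$ the function $\kappa_t$ is increasing and affine, and it tends to $0$ at the left end. Each $c_m$ is nondecreasing and affine in $x$, so each $f_{t,m}$ is increasing and affine on $J$.

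At the left end of $J$, $f_{t,q_t}$ tends to $c_{q_t}-1\le-1/2$. At the right end, $f_{t,q_t-1}\ge0$. For $t=1$ this follows from the definition of $x^*$. For $t>1$ we have $\kappa_t>\kappa_{t-1}$ there, and so
\[
f_{t,q_t-1}\ge f_{t,q_{t-1}-1}>f_{t-1,q_{t-1}-1}=0.
\]
Therefore $f_{t,q_t}$ and $f_{t,q_t-1}$ have zeros $x^-<x^+$ in $J$, and $m_t=q_t$ exactly on $(x^-,x^+]$. There $\kappa_{t+1}=f_{t,q_t}=f_{t,q_t-1}+\kappa_t+\log q_t/\log d$, which gives the remaining claims.\qed
\end{proof}

\begin{theorem}\label{thm:typ}
Fix $\delta\in(0,1)$. There are sets $\mathcal E_n\subset(2/5,1/2)$ of Lebesgue measure $o(1)$ with the following property. If $d=n^\alpha$ with $\alpha\in(2/5,1/2)\setminus\mathcal E_n$, then w.h.p.\ every community has fewer than $n/d$ nodes after each of the first $T=\lfloor(1-\delta)\log\log n\rfloor$ rounds of \lpa.
\end{theorem}
\begin{proof}
Choose $x$ uniformly from $(0,x^*]$. The map $x\mapsto1/(2+x)$ is Lipschitz and $x^*\to1/2$. So by Theorem~\ref{thm:main} it suffices to show that (\ref{eq:gap}) holds with probability $1-o(1)$.

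Let $M=\lambda^{1-\delta/2}$. For $m\le M$ we have $c_m\le c:=3M\log M/\lambda=o(1)$. Let $A_t$ be the event $m_1\le\dots\le m_t\le M$, and let $A_0$ be the sure event. For $t\ge1$, the event $A_t$ is a union of intervals from Lemma~\ref{lem:cyl}.

Call step $t$ \textit{bad} if $m_t>M$, or $\kappa_{t+1}<\gamma$, or $\kappa_t-\kappa_{t+1}<\gamma$. If no step $t\le T$ is bad, then (\ref{eq:gap}) holds. If $t$ is the first bad step, then $\kappa_1>\dots>\kappa_t$, and hence $m_1\le\dots\le m_t$. This leaves two cases.

\smallskip\noindent\textit{Case 1: $A_t$ holds.}
Condition on an interval of $A_t$ with last digit $m$. By Lemma~\ref{lem:cyl}, $\kappa_{t+1}$ is uniform on $(0,\beta]$ for some $\beta\ge(1-c)/(m-1)$. So $\kappa_{t+1}<\gamma$ with probability at most $2M\gamma$.

The difference $\kappa_t-\kappa_{t+1}$ is affine in $x$. It decreases from at least $(1-c)/m$ to $-\log m/\log d\ge-\gamma$. So it is less than $\gamma$ with probability at most $4M\gamma$. Summed over $t\le T$, this case has probability at most $6TM\gamma=o(1)$.

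\smallskip\noindent\textit{Case 2: $A_{t-1}$ holds and $m_t>M$.}
Fix $\theta\in(0,1)$ so small that $(1-\delta)\log\frac1{1-\theta}<(1-\delta/2)\theta$, and put $\rho=1/((1-c)(1-\theta))$. We always have $m_{\tau+1}-1\le1/\kappa_{\tau+1}$. Conditioned on an interval of $A_\tau$ with last digit $m$, the mean of $(m_{\tau+1}-1)^\theta$ is therefore at most
\[
\beta^{-\theta}/(1-\theta)\le\rho\,(m-1)^\theta.
\]
Also $E[(m_1-1)^\theta]\le E[x^{-\theta}]=O(1)$. By induction, $E[(m_t-1)^\theta\mathbf 1_{A_{t-1}}]=O(\rho^t)$. By Markov's inequality this case has total probability $O(T\rho^TM^{-\theta})$, which is $o(1)$ by the choice of $\theta$.\qed
\end{proof}

The digits of a typical $x$ grow exponentially. If we choose digits that grow only linearly, the algorithm is delayed for much longer.

\begin{theorem}\label{thm:slow}
Fix $2/5\le\alpha_1<\alpha_2\le1/2$. There are degrees $d=d(n)\in[n^{\alpha_1},n^{\alpha_2}]$ such that w.h.p.\ every community has fewer than $n/d$ nodes after each of the first
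\[
T=\left\lfloor\frac1{10}\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\right\rfloor
\]
rounds of \lpa.
\end{theorem}
\begin{proof}
Take an irrational $\alpha_0\in(\alpha_1,\alpha_2)$ and a large constant $h$. Let $q_1,\dots,q_h$ be the first Engel digits of $\bar x=1/\alpha_0-2$. They are at least $3$. Continue the sequence by $q_{t+1}=q_t+2$ for $h\le t\le T$. For large $n$ we have $q_{T+1}\le3T$ and $(3T)!\le n^{1/5}$. By Lemma~\ref{lem:cyl}, some $x\in(0,x^*]$ has $m_t=q_t$ for all $t\le T+1$. Let $d=n^{1/(2+x)}$.

Unrolling $h$ steps of (\ref{eq:kappa}) gives
\[
x=\sum_{i\le h}\frac{1-c_{q_i}}{q_1\cdots q_i}+\frac{\kappa_{h+1}}{q_1\cdots q_h}.
\]
The same formula holds for $\bar x$, without the terms $c_{q_i}$ and with its Engel remainder in place of $\kappa_{h+1}$. Hence $|x-\bar x|\le3^{-h}+o(1)$, and $d\in[n^{\alpha_1},n^{\alpha_2}]$ if $h$ is large enough.

We now check (\ref{eq:gap}), noting that $\gamma\le1/(20T^2)$. For $h\le t\le T$, inequality (\ref{eq:window}) gives
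\[
\kappa_t-\kappa_{t+1}\ge\frac{1-c_{q_t}}{q_t}-\frac{1-c_{q_t}}{q_t+1}\ge\frac1{2q_t(q_t+1)}\ge\frac1{18T^2}\ge\gamma.
\]
It also gives $\kappa_{T+1}\ge1/(6T)\ge\gamma$.

For $t<h$, the inequality $q_{t+1}\ge q_t$ implies
\[
\kappa_{t+2}\ge f_{t+1,q_t}=\kappa_{t+1}-q_t(\kappa_t-\kappa_{t+1}).
\]
Thus $\kappa_t-\kappa_{t+1}\ge(\kappa_{t+1}-\kappa_{t+2})/q_t$. Since $\kappa_h-\kappa_{h+1}\ge1/(2q_h(q_h+1))$, the first $h$ differences are bounded below by a positive constant, and so they exceed $\gamma$. Therefore $d$ is $T$-separated, and Theorem~\ref{thm:main} applies.\qed
\end{proof}

\section{Future Work}
We have not proved matching upper bounds. A constant-round theorem for \lpa\ at every fixed $\alpha>1/2$ would show that $1/2$ is the exact limit for results of the kind proved in~\cite{kps}. For typical $\alpha\in(2/5,1/2)$, we conjecture that consensus is reached in $\Theta(\log\log n)$ rounds.

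Our analysis of \lpa\ also leaves out two kinds of degrees. For $\alpha\le2/5$ we have $m_1\le2$. A node's own vote and the vote of the neighbor that supplied its label can then be enough to keep that label, and the proof of (H2) fails. For rational $\alpha$ the Engel expansion terminates, and separation is lost after finitely many rounds. How long does \lpa\ take in these cases?

\end{document}
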